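# A Universal Policy for Experimental Design in Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close an efficient policy can come to the optimal sequential Bayesian experiment on a dynamical system. For linear systems that are not explosive, we construct one polynomial-time policy whose expected information gain is within an additive constant of the optimum. The constant is polynomial in the dimension and does not depend on the horizon, the prior, the noise level or the damping. The policy runs on a single trajectory and needs neither the prior nor the horizon. The result follows from a stronger one: in $O(T)$ steps, the policy collects more information, in every direction, than any experiment of length $T$, including one designed with knowledge of the true system. Open-loop inputs need order $T^2$ steps for this in the worst case, and optimizing $k$ steps ahead can lose $\frac12\log(T/k)-O(1)$ nats.

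## 1 Introduction

An experimenter who drives a dynamical system decides, through the inputs, how much its trajectory will reveal. Bayesian experimental design (BED; Lindley, 1956) measures this by the expected information gain (EIG). For a parameter $\theta$ and data $D$, it is the mutual information

$$\mathcal I:=\mathbb E\big[\mathrm{KL}\big(p(\theta\mid D)\,\|\,p(\theta)\big)\big].$$

In a dynamical system, each design both determines the next measurement and moves the state from which all later measurements are taken. The inputs that lead to informative states depend on the unknown parameter. Maximizing the EIG is therefore a stochastic control problem over posterior distributions.

Iqbal et al. (2024) approach this problem by training a recurrent policy with nested particle filters. Their policies switch between the input limits, build up oscillations, and outperform random and myopic baselines. As with other amortized methods (Foster et al., 2021; Ivanova et al., 2021), no bound is available on how far the trained policy is from the optimum.

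In this work, we show that near-optimal design is tractable for linear dynamics, including undamped oscillators and integrators. Let the system have $n$ states, $m$ inputs and $d$ unknown coefficients, and let $\mathcal I_T^*$ be the largest EIG attainable in $T$ steps. We give an explicit policy $\pi^\circ$ such that, for every prior on non-explosive systems,

$$\mathcal I_T(\pi^\circ)\ \ge\ \mathcal I_T^*-C\,d\,n\log(n+m)$$

as soon as $T$ exceeds a polynomial in $n+m$. No property of the system other than its dimensions enters either the bound or the threshold on $T$. We then show that open-loop policies, and policies that maximize the EIG over a short window, have no such guarantee.

## 2 Problem Statement

We consider a state $x_t\in\mathbb R^n$ and designs $\xi_t\in[-1,1]^m$. Write $z_t:=(x_t,\xi_t)\in\mathbb R^p$, where $p=n+m$. The dynamics are

$$x_{t+1}=A_0x_t+B_0\xi_t+L(\theta z_t+\varepsilon_t),\qquad x_0=0, \tag{1}$$

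with independent $\varepsilon_t\sim\mathcal N(0,I_r)$. The matrices $A_0,B_0,L$ are known, and $L$ has full column rank. The unknown is $\theta\in\mathbb R^{r\times p}$, and $d:=rp$. The system matrices are $[A\ B]:=[A_0\ B_0]+L\theta$.

This form covers fully unknown pairs $(A,B)$, autoregressions with inputs, and linear mechanical systems with known kinematics and noisy accelerations. The prior on $\theta$ is arbitrary. It may be discrete, multimodal, or the image of a prior on masses and lengths.

The state stays in the reachable subspace of $(A,[B\ L])$, which does not depend on $\theta$. By restricting to this subspace, we may suppose that the pair is controllable. For an experiment of length $N$, we make one assumption.

**Assumption 1.** The spectral radius of $A$ is at most $1+1/N$.

A policy $\pi$ draws each design given the history. Let $\mathcal I_T(\pi)$ be the mutual information between $\theta$ and $(x_{0:T},\xi_{0:T-1})$, and let $\mathcal I_T^*:=\sup_\pi\mathcal I_T(\pi)$. Throughout, $C$ denotes universal constants, $\preceq$ is the order on symmetric matrices, and $\log_+:=\max(\log,0)$.

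## 3 Sequential Design as Matrix Domination

We first reduce the comparison of two policies to a statement that does not involve the prior. The trajectory determines $y_t:=\theta z_t+\varepsilon_t$. After $N$ steps, the observed information, the least-squares estimate and its normalized error are

$$V_N:=\sum_{t<N}z_tz_t^\top,\qquad \hat\theta_N:=\Big(\sum_{t<N}y_tz_t^\top\Big)V_N^{-1},\qquad \beta_N:=\operatorname{tr}\big[(\hat\theta_N-\theta)V_N(\hat\theta_N-\theta)^\top\big].$$

A competing policy $\pi$ has Fisher information $I_r\otimes F_T(\pi)$, where $F_T(\pi):=\mathbb E^\pi_\theta\sum_{t<T}z_tz_t^\top$. We compare our data with all competitors at once through

$$\lambda_{N,T}:=\inf\{\lambda:\ F_T(\pi)\preceq\lambda V_N\ \text{ for every policy }\pi\}.$$

Here $\theta$ is fixed, so the competitors include policies tailored to the true system.

**Proposition 1.** *Let $V_N$ be generated by a policy $\pi'$ and be invertible almost surely. For every prior,*

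$$\mathcal I_T^*\ \le\ \mathcal I_N(\pi')+\tfrac12\,\mathbb E\big[\,d\log(1+\lambda_{N,T})+\beta_N\min(1,\lambda_{N,T})\,\big].$$

See Appendix A for the proof. It remains to find a policy that keeps $\lambda_{N,T}$ and $\beta_N$ small for every $\theta$.

## 4 A Universal Design Policy

### 4.1 Pulses and Their Gramians

Let $z_t(u,e)$ be the response of (1), started from rest, to an input sequence $u$ and a disturbance sequence $e$. It is linear in $(u,e)$. A *pulse of width $H$* is an input $u\in[-1,1]^{mH}$ followed by $H$ steps of zero input. Its Gramian is

$$\Gamma_H(u):=\sum_{t<2H}z_t(u,0)z_t(u,0)^\top+W_H,\qquad W_H:=\mathbb E\sum_{t<2H}z_t(0,\varepsilon)z_t(0,\varepsilon)^\top .$$

A *white pulse* has $u$ uniform on the cube, drawn afresh at each use. Its Gramian $\Gamma^{\mathrm w}_H$ is the corresponding average of $\Gamma_H(u)$.

These Gramians refer to a system at rest, and we cannot reset the system. We therefore play each pulse with a random sign. The cross terms with the ongoing motion then vanish in expectation, so that motion can only add information.

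### 4.2 The Algorithm

Let $J$ be the least integer above $p$ with $(6/5)^{J-p}\ge(5(J+1))^p$, so that $J=O(p\log p)$. Let $R:=\lceil Cp^3\log^2p\rceil$ for a sufficiently large $C$.

> **Algorithm 1.** The policy $\pi^\circ$.
>
> 1. *Warm-up.* Play $R$ white pulses of width $n$.
> 2. For each *stage* $H=n,2n,4n,\dots$, start with a library that contains only the white pulse of width $H$. For each *round* $j=0,\dots,J$:
>    - Play $R$ pulses, cycling through the $j+1$ library entries. Multiply each pulse by an independent random sign.
>    - Compute a least-squares estimate $\hat\theta$ from this round's data.
>    - In the model with parameter $\hat\theta$, compute the responses $\hat z_t$ and the average Gramian $\hat M$ of the library.
>    - Add to the library a sequence $u\in\{\pm1\}^{mH}$ that attains at least half the maximum of
>    $$\hat Q(u):=\sum_{t<2H}\hat z_t(u,0)^\top\hat M^{-1}\hat z_t(u,0).$$

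The last step maximizes a positive semidefinite quadratic form over a cube. By Nesterov (1998), the signs of a Gaussian vector whose covariance solves the semidefinite relaxation attain, in expectation, at least $2/\pi$ times the relaxed value. Repeated rounding therefore finds a suitable $u$ in expected polynomial time. All optimized pulses are bang-bang.

### 4.3 Guarantees

Set $\kappa:=48(J+1)R=O(p^4\log^3p)$.

**Theorem 2 (Universal domination).** *Let $N\ge\kappa$ and $n\le T\le N$, and let $\theta$ satisfy Assumption 1. Under $\pi^\circ$:*

1. $\mathbb P(\lambda_{N,T}>s)\le\big(\kappa T/(sN)\big)^3$ *for* $0<s\le1$;
2. $\|\log_+\lambda_{N,N}\|_{L^2}\le Cn\log p$;
3. $\|\beta_N\|_{L^2}\le Cdn\log p$.

Taking $s=1$ shows that a run of length $O(\kappa T)$ dominates every experiment of length $T$, in all directions simultaneously. The fitted model can then replace any such experiment. Indeed, under every feedback policy, the KL divergence from the true law of $T$ steps to the fitted law is at most $\frac12\lambda_{N,T}\beta_N$.

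The proof, in Appendix B, has three main steps.

- Each round yields an accurate estimate, whatever state it starts from.
- Planning in the estimated model loses only a constant *factor*, even for inputs whose responses are far larger than any observed so far. The reason is that model error enters through the same channel as the noise, whose effects the data already cover.
- The number of greedy steps needed does not depend on how poor the initial library is. This removes all dependence on the horizon.

Combining Theorem 2 with Proposition 1 gives our main result, proved in Appendix C.

**Theorem 3 (Near-optimality for every prior).** *Let $N\ge\kappa$ and $n\le T\le N$. For every prior under which Assumption 1 holds almost surely,*

$$\mathcal I_T^*\ \le\ \mathcal I_N(\pi^\circ)+C\,d\,n\log p\cdot\min\Big\{1,\frac{\kappa T}{N}\Big\}.$$

With equal budgets, the loss is bounded uniformly in the horizon. With a budget of $\mathrm{poly}(p)\,T/\epsilon$ steps, it is at most $\epsilon$.

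## 5 Related Work

Policy-based BED (Huan & Marzouk, 2016; Foster et al., 2021; Ivanova et al., 2021; Iqbal et al., 2024) optimizes a policy numerically for a given prior and horizon. It applies to nonlinear models, but gives no approximation guarantee. De Montella & Sager (2026) analyze tractable surrogates of the EIG for controlled systems. Guarantees for greedy information maximization (Paninski, 2005; Chen et al., 2015) concern conditionally independent experiments, in which a design has no later effect.

Input design for linear systems is classical (Mehra, 1974), and adaptive designs are asymptotically optimal for stable systems (Gerencsér et al., 2017). Closest to our work are Wagenmaker & Jamieson (2020) and Wagenmaker et al. (2021). They also alternate between least squares and planning over epochs of growing length, and they obtain instance-optimal rates. Their constants are much sharper than ours for a fixed stable system and a very long run. However, their guarantees require strict stability and a burn-in that depends on the system and diverges as the damping vanishes. To our knowledge, Theorems 2 and 3 are the first guarantees of this kind that are uniform over systems, and the first to include undamped ones. Mania et al. (2022) plan exciting trajectories in an estimated nonlinear model. Manchester (2010) uses semidefinite rounding for amplitude-constrained input design with a given nominal model.

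Our estimation step adapts the small-ball analysis of Simchowitz et al. (2018) and uses the self-normalized bound of Abbasi-Yadkori et al. (2011). Cayley–Hamilton arguments for marginally stable systems appear in Ghai et al. (2020). The greedy step follows Wynn (1970), and its analysis is a matrix-valued relative of the barycentric spanner construction of Awerbuch & Kleinberg (2008). Proposition 1 rests on a mixture bound used by Haussler & Opper (1997).

## 6 Comparison with Baseline Policies

The policy $\pi^\circ$ uses feedback, and it plans over a window proportional to the elapsed time. The random and myopic baselines of Iqbal et al. (2024) each lack one of these features. We quantify the resulting losses on two small systems.

### 6.1 Lightly Damped Oscillator

A policy is *open-loop* if its inputs are independent of $\theta$ and of the noise. It may be randomized, and it may be optimized for the prior and the horizon. Identify $\mathbb R^2$ with $\mathbb C$, take $n=m=r=2$, and consider

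$$x_{t+1}=(1-1/T)\,e^{i\omega}x_t+\xi_t+\varepsilon_t,\qquad \omega\sim\mathrm{Uniform}[0,2\pi). \tag{2}$$

**Proposition 4.** *(a) In model (2) with $T\ge\kappa$, we have $\mathcal I_T(\pi^\circ)\ge\frac32\log T-C$. Every open-loop policy satisfies $\mathcal I_N\le\frac12\log(NT)+C$ for all $N\ge1$.*

*(b) For every $T\ge n$, there is an open-loop experiment of length $N=O(mT^2+\kappa T)$ such that $\mathbb P(\lambda_{N,T}\le1)\ge7/8$ for every system (1) satisfying Assumption 1.*

The proof is in Appendix D. By (a), open-loop designs lose $\frac12\log T-O(1)$ nats at equal budget and need $\Omega(T^2)$ steps to catch up. By (b), the exponent two is exact for matrix domination in fixed dimension.

### 6.2 Integrator

A policy has *lookahead $k$* if every design is taken from a plan that maximizes the EIG over a window of at most $k$ steps. It may replan at any step. The case $k=1$ is the myopic policy. Consider the state $(a_t,b_t)$ with

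$$a_{t+1}=a_t+\xi_t,\qquad b_{t+1}=\theta_1a_t+\theta_2\xi_t+\varepsilon_t,\qquad(\theta_1,\theta_2)\sim\mathcal N(0,I_2). \tag{3}$$

**Proposition 5.** *In model (3), every policy $\pi$ with lookahead $k\le T$ satisfies*

$$\mathcal I_T^*-\mathcal I_T(\pi)\ge\tfrac12\log\frac{T}{888\,k}.$$

The proof is in Appendix E. A short-sighted policy keeps the input nearly uncorrelated with the state in order to separate $\theta_1$ from $\theta_2$. This prevents the state from growing. A bounded loss requires a window proportional to the horizon.

## 7 Discussion and Limitations

We have shown that one explicit policy is near-optimal for all non-explosive linear systems, all priors, and all horizons beyond a polynomial in the dimension. It needs no training and no tempering parameter. The gains that feedback and long-range planning provide over the usual baselines are unbounded.

*Nonlinear dynamics.* The random signs rely on superposition. Our results cover the benchmarks of Iqbal et al. (2024) only after a linearization that satisfies Assumption 1. The nonlinear problem remains open.

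*Explosive systems.* Theorem 2 needs a restriction such as Assumption 1. For $x_{t+1}=2x_t+\varepsilon_t$ in $\mathbb R^2$, the matrix $F_T$ is of order $4^T$ in every state direction. However, $x_t=2^t\zeta+O_{\mathbb P}(1)$ for a random vector $\zeta$, so $V_N$ is only of order $N$ in the direction orthogonal to $\zeta$ (see Sarkar & Rakhlin, 2019).

*Constants.* We have not optimized the dependence on the dimension or evaluated the policy numerically. With the stated constants, Algorithm 1 is not intended for short experiments. The best possible additive loss is unknown.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Chen, Y., Hassani, S. H., Karbasi, A., and Krause, A. Sequential information maximization: When is greedy near-optimal? *COLT*, 2015.
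- de Montella, L. and Sager, S. Adjoint-compatible surrogates of the expected information gain for optimal experimental design. arXiv:2603.26431, 2026.
- Foster, A., Ivanova, D. R., Malik, I., and Rainforth, T. Deep adaptive design. *ICML*, 2021.
- Gerencsér, L., Hjalmarsson, H., and Huang, L. Adaptive input design for LTI systems. *IEEE Trans. Autom. Control*, 2017.
- Ghai, U., Lee, H., Singh, K., Zhang, C., and Zhang, Y. No-regret prediction in marginally stable systems. *COLT*, 2020.
- Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- Huan, X. and Marzouk, Y. M. Sequential Bayesian optimal experimental design via approximate dynamic programming. arXiv:1604.08320, 2016.
- Iqbal, S., Corenflos, A., Särkkä, S., and Abdulsamad, H. Nesting particle filters for experimental design in dynamical systems. *ICML*, 2024.
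- Ivanova, D. R., Foster, A., Kleinegesse, S., Gutmann, M. U., and Rainforth, T. Implicit deep adaptive design. *NeurIPS*, 2021.
- Lindley, D. V. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 1956.
- Manchester, I. R. Input design for system identification via convex relaxation. *CDC*, 2010.
- Mania, H., Jordan, M. I., and Recht, B. Active learning for nonlinear system identification with guarantees. *JMLR*, 2022.
- Mehra, R. K. Optimal input signals for parameter estimation in dynamic systems. *IEEE Trans. Autom. Control*, 1974.
- Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.
- Paninski, L. Asymptotic theory of information-theoretic experimental design. *Neural Comput.*, 2005.
- Sarkar, T. and Rakhlin, A. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
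- Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing. *COLT*, 2018.
- Wagenmaker, A. and Jamieson, K. Active learning for identification of linear dynamical systems. *COLT*, 2020.
- Wagenmaker, A., Simchowitz, M., and Jamieson, K. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
- Wynn, H. P. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

## A Proof of Proposition 1

Fix a policy $\pi$. Let $P_\theta$ be the law of its $T$-step trajectory $Z$, and write $F=F_T(\pi)$. The chain rule gives

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\operatorname{tr}\big[(\theta'-\theta)F(\theta'-\theta)^\top\big].$$

For any probability measure $\nu$, the map $f\mapsto\log\int e^f\,\mathrm d\nu$ is convex. Jensen's inequality therefore yields

$$\mathrm{KL}\Big(P_\theta\,\Big\|\int P_{\theta'}\,\nu(\mathrm d\theta')\Big)\le-\log\int e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}\,\nu(\mathrm d\theta'). \tag{4}$$

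Let $D$ be the data of $\pi'$, generated independently of $Z$ given $\theta$. Then $I(\theta;Z)\le I(\theta;D)+I(\theta;Z\mid D)$. For any $\nu$ determined by $D$, the last term is at most the expectation of the left side of (4).

Choose $\nu$ Gaussian with mean $\hat\theta_N$ and independent rows of covariance $V_N^{-1}$. With $\Delta=\hat\theta_N-\theta$, the right side of (4) equals

$$\tfrac r2\log\det(I+V_N^{-1}F)+\tfrac12\operatorname{tr}\big[\Delta\big(F-F(V_N+F)^{-1}F\big)\Delta^\top\big].$$

The matrix between $\Delta$ and $\Delta^\top$ also equals $V_N-V_N(V_N+F)^{-1}V_N$, so it is dominated by both $F$ and $V_N$. Use $F\preceq\lambda_{N,T}V_N$ in both terms and take the supremum over $\pi$. ∎

## B Proof of Theorem 2

We write $\|c\|_P^2=c^\top Pc$. We use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Let $z_t$ be predictable, let $e_t$ be conditionally standard normal, and put $S=\sum e_tz_t$ and $V=\sum z_tz_t^\top$. For fixed $V_0\succ0$ and $x>0$, with probability at least $1-e^{-x}$,

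$$S^\top(V_0+V)^{-1}S\le\log\det(I+V_0^{-1}V)+2x. \tag{5}$$

### B.1 Comparing Time Scales

Define $\gamma_H(c):=\max_u c^\top\Gamma_H(u)c$.

**Lemma 6.** *For every $c\in\mathbb R^p$:*

*(a) $c^\top F_T(\pi)c\le2\gamma_T(c)$ for every policy $\pi$.*

*(b) $\gamma_H(c)\le3mH\,c^\top\Gamma_H^{\mathrm w}c$. Moreover, $\Gamma^{\mathrm w}_H\succ0$ if $H\ge n$.*

*(c) $\gamma_T(c)\le\min(1,3T/H)\,\gamma_H(c)$ if $T\le H$.*

*Proof.* (a) Pathwise, $z_t=z_t(\xi,0)+z_t(0,\varepsilon)$, and the realized input lies in the cube. Apply $(a+b)^2\le2a^2+2b^2$.

(b) We have $uu^\top\preceq mH\,I$, while a white pulse has covariance $I/3$. Positive definiteness follows from controllability.

(c) Padding with zeros gives $\gamma_T\le\gamma_H$. Next, play $k=\lfloor(H+T)/(2T)\rfloor\ge H/(3T)$ consecutive copies of a pulse $u$ of width $T$, with independent signs. Together they form a pulse of width $H$. The cross terms vanish in expectation. Also $W_H\succeq kW_T$, because the covariance of $z_t(0,\varepsilon)$ increases with $t$. The expected Gramian therefore dominates $k\,\Gamma_T(u)$. ∎

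Let $\Lambda(k):=e^8(4nk)^{2n+1}$.

**Lemma 7.** *Let $n$ divide $H$, and let $kH\le2N$. Cut a sequence $(u,e)$ of length $2kH$ into $2k$ pieces of length $H$. Let $G_l$ be the matrix $\sum_{t<2H}z_tz_t^\top$ produced by the $l$-th piece alone, applied from rest at time zero. Then*

$$\sum_{t<2kH}z_t(u,e)z_t(u,e)^\top\preceq\frac{\Lambda(k)}{2k}\sum_{l=1}^{2k}G_l .$$

*In particular, $\gamma_{kH}\le\Lambda(k)\gamma_H$.*

*Proof.* Put $h=H/n$ and $\Phi=A^h$. The eigenvalues $\mu_1,\dots,\mu_n$ of $\Phi$ have modulus at most $\varrho:=(1+1/N)^h$. Newton interpolation and the Cayley–Hamilton theorem give

$$\Phi^j=\sum_{i=0}^{\min(j,n-1)}\sigma_{j-i}(\mu_1,\dots,\mu_{i+1})\prod_{l=1}^i(\Phi-\mu_lI),$$

where $\sigma_{j-i}$ is the sum of all $\binom ji$ monomials of degree $j-i$. Hence $\Phi^j=\sum_{i<n}\alpha_i\Phi^i$ with

$$\sum_i|\alpha_i|\le\varrho^j\sum_{i<n}\binom ji2^i\le\varrho^j(1+2j)^{n-1}.$$

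Fix $c$ and a single piece. After time $H$, its response evolves freely. Let $Y_j\in\mathbb R^h$ collect the values $c^\top z_t$ for $H+jh\le t<H+(j+1)h$. This vector is linear in $\Phi^j$. For $j<(2k-1)n$ we have $\varrho^j\le e^4$, and so

$$|Y_j|\le e^4(4nk)^{n-1}\max_{i<n}|Y_i|.$$

The blocks $Y_0,\dots,Y_{n-1}$ lie before time $2H$. Summing over $j$, the piece has $\sum_{t<2kH}(c^\top z_t)^2\le e^8(4nk)^{2n-1}c^\top G_lc$. The Cauchy–Schwarz inequality over the $2k$ pieces proves the first claim. For the second, take $e=\varepsilon$ and note that $\mathbb E\,c^\top G_lc\le\gamma_H(c)$. ∎

### B.2 One Round

Condition on everything before a round that ends by time $N$. Let the library have $q\le J+1$ entries, with true Gramians $\Gamma_0,\dots,\Gamma_{q-1}$ and average $M\succ0$. Let $V$ be the sum of $z_tz_t^\top$ over the round, and let $\Delta=\hat\theta-\theta$.

**Lemma 8.** *For every $R\ge Cp^3\log^2p$ and every starting state, with probability at least $1-1/(8(J+1))$,*

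$$V\succeq\frac R{1536}M\qquad\text{and}\qquad\|\Delta M\Delta^\top\|_{\mathrm{op}}\le\frac1{100p}.$$

*Proof.* Put $\delta=1/(24(J+1))$ and $\bar\Lambda=pq\Lambda(R)/\delta$. Then $\bar\Lambda\ge R$ and $\log\bar\Lambda=O(n\log(pR))$.

*Upper bound.* Split $z_t$ into the free response to the starting state and the remainder. Let $V^{\mathrm f}$ and $V^{\mathrm r}$ be their Gram matrices. The first is deterministic. Lemma 7 gives $\mathbb EV^{\mathrm r}\preceq q\Lambda(R)M$. Markov's inequality for $\operatorname{tr}(M^{-1}V^{\mathrm r})$ shows that $V^{\mathrm r}\preceq\bar\Lambda M$ with probability at least $1-\delta$. On this event, the deterministic matrix $U:=V^{\mathrm f}+\bar\Lambda M$ satisfies

$$V\preceq2U,\qquad U\preceq2V+3\bar\Lambda M. \tag{6}$$

*A fixed direction.* During a pulse of type $i$, the vector of values $c^\top z_t$ has the form $a+\zeta$. Here $a$ is determined by the past, while $\zeta$ is independent of the past, symmetric, and satisfies $\mathbb E|\zeta|^2=\|c\|_{\Gamma_i}^2$. Each coordinate of $\zeta$ is a linear combination of independent uniform, sign and Gaussian variables, so its kurtosis is at most $3$. Thus $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$. By symmetry and the Paley–Zygmund inequality,

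$$\mathbb P\big(|a+\zeta|^2\ge\tfrac12\|c\|^2_{\Gamma_i}\,\big|\,\text{past}\big)\ge\tfrac12\,\mathbb P\big(|\zeta|^2\ge\tfrac12\mathbb E|\zeta|^2\big)\ge\tfrac1{24}.$$

Each type is played at least $R/(2q)$ times. By a Chernoff bound, the event above occurs at least $R/(96q)$ times for every type, except with probability $qe^{-R/(384q)}$. In that case,

$$\|c\|_V^2\ge\tfrac R{192}\|c\|_M^2. \tag{7}$$

*All directions.* Take a net of the sphere $\|c\|_U=1$, of radius $\epsilon=1/(16\bar\Lambda^{1/2})$ in the same norm, with at most $(3/\epsilon)^p$ points. Since $q=O(p\log p)$, the assumption on $R$ ensures that (7) holds on the whole net with probability at least $1-\delta$.

At net points, (6) and (7) give $1\le5\bar\Lambda\|c\|_V^2$. Hence $\|c\|_V\ge\|c\|_{V_0}$ there, where

$$V_0:=\tfrac R{384}M+\tfrac1{10\bar\Lambda}U\preceq U .$$

For any $c$ on the sphere, passing to the nearest net point gives

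$$\|c\|_V\ge\|c\|_{V_0}-(1+\sqrt2)\epsilon\ge\tfrac12\|c\|_{V_0}.$$

Thus $\frac14V_0\preceq V\preceq20\bar\Lambda V_0$, which proves the first claim.

*Estimation error.* We have $\Delta V=\sum\varepsilon_tz_t^\top$. Apply (5) with $e_t=v^\top\varepsilon_t$, for $v$ in a $\frac12$-net of the unit sphere of $\mathbb R^r$ of size at most $5^r$. Since $V_0+V\preceq5V$, outside a further event of probability $\delta$,

$$\|\Delta V\Delta^\top\|_{\mathrm{op}}\le20\big[p\log(1+20\bar\Lambda)+2\log(5^r/\delta)\big]=O\big(p^2\log(pR)\big).$$

The second claim now follows from the first and the assumption on $R$. ∎

### B.3 Planning in the Estimated Model

**Lemma 9.** *If $\|\Delta M\Delta^\top\|_{\mathrm{op}}\le1/(100p)$, the pulse $u^+$ added after the round satisfies*

$$\operatorname{tr}\big(M^{-1}\Gamma_H(u^+)\big)\ge\tfrac15\max_u\operatorname{tr}\big(M^{-1}\Gamma_H(u)\big).$$

*Proof.* For a sequence $z$, write $[z]_P^2=\sum_{t<2H}\|z_t\|_P^2$. Drive the true and estimated systems from rest with the same $(u,e)$, and call the responses $z$ and $\hat z$. By (1), the difference $\hat z-z$ is the response of the *true* system to zero input and the disturbances $\Delta\hat z_t$.

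For $P\succeq0$, the linear map from disturbances to responses, measured in $[\cdot]_P$, has squared Hilbert–Schmidt norm $\operatorname{tr}(PW_H)$. This is at most $\operatorname{tr}(PM)$, because $W_H\preceq M$. Therefore

$$[\hat z-z]_P^2\le\operatorname{tr}(PM)\sum_{t<2H}|\Delta\hat z_t|^2\le\frac{\operatorname{tr}(PM)}{100p}\,[\hat z]^2_{M^{-1}}. \tag{8}$$

Taking $P=M^{-1}$ gives, for every $(u,e)$,

$$\tfrac9{10}[\hat z]_{M^{-1}}\le[z]_{M^{-1}}\le\tfrac{11}{10}[\hat z]_{M^{-1}}. \tag{9}$$

Now let $u$ be a uniformly chosen library entry and let $e=\varepsilon$. The expected Gram matrices of $z$ and $\hat z$ are then $M$ and $\hat M$, and $\mathbb E[z]^2_{M^{-1}}=p$. With $P=cc^\top$, (8) and (9) give $\mathbb E[\hat z-z]_P^2\le\|c\|_M^2/81$. By the triangle inequality in $L^2$,

$$(8/9)^2M\preceq\hat M\preceq(10/9)^2M.$$

Put $Q(u):=[z(u,0)]^2_{M^{-1}}$. The last display and (9) imply $(9/11)^2Q\le\hat Q\le(5/4)^2Q$. The ratio of these two constants is below $5/2$, so $Q(u^+)\ge\frac15\max Q$. Finally, $\operatorname{tr}(M^{-1}\Gamma_H(u))$ equals $Q(u)$ plus a nonnegative constant. ∎

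### B.4 Greedy Selection

**Lemma 10.** *Let $\mathcal G$ be a compact convex set of positive semidefinite $p\times p$ matrices. Let $\Gamma_0,\dots,\Gamma_J\in\mathcal G$ with $\Gamma_0\succ0$. Put $S_j=\sum_{i\le j}\Gamma_i$ and $\ell_j=\max_{\Gamma\in\mathcal G}\operatorname{tr}(S_j^{-1}\Gamma)$. If $\operatorname{tr}(S_j^{-1}\Gamma_{j+1})\ge\ell_j/5$ for all $j<J$, then $\Gamma\preceq S_J$ for every $\Gamma\in\mathcal G$.*

*Proof.* Change coordinates so that the identity maximizes the determinant over $\mathcal G$. Then $\ell_j\ge\operatorname{tr}S_j^{-1}$ and $\det S_J\le(J+1)^p$.

Let $e_k$ denote the $k$-th elementary symmetric polynomial, applied to a vector or to the eigenvalues of a matrix, with $e_0=1$ and $e_{-1}=0$. We claim that, for $S\succ0$, $\Gamma\succeq0$ and $0\le k<p$,

$$e_{k+1}(S+\Gamma)\ge e_k(S)\,\frac{\operatorname{tr}(S^{-1}\Gamma)}{\operatorname{tr}S^{-1}}. \tag{10}$$

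Work in an orthonormal basis in which $S=\operatorname{diag}(\mu)$. Let $\mu_{-i}$ be $\mu$ without its $i$-th entry. Expand each principal minor of $S+\Gamma$ in the principal minors of $\Gamma$. All terms are nonnegative, and keeping the linear ones gives

$$e_{k+1}(S+\Gamma)\ge\sum_i\Gamma_{ii}\,e_k(\mu_{-i}).$$

Since $k<p$, every set of $k-1$ indices other than $i$ extends to such a set of $k$ indices. Hence $e_k(\mu_{-i})\sum_{l\ne i}\mu_l^{-1}\ge e_{k-1}(\mu_{-i})$, and so

$$e_k(\mu_{-i})\operatorname{tr}S^{-1}\ge e_k(\mu_{-i})/\mu_i+e_{k-1}(\mu_{-i})=e_k(\mu)/\mu_i.$$

This proves (10).

By (10), $e_{j+1}(S_{j+1})\ge e_j(S_j)/5$ for $j<p$. Thus $\det S_p\ge5^{-p}$, however small $\Gamma_0$ is. For the remaining steps, $\det S_{j+1}\ge(1+\ell_j/5)\det S_j$, and $\ell_j$ is nonincreasing. It follows that

$$(1+\ell_J/5)^{J-p}\le(5(J+1))^p\le(6/5)^{J-p}.$$

Hence $\ell_J\le1$, which implies the conclusion. ∎

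### B.5 The Warm-up

**Lemma 11.** *Let $V$ be the sum of $z_tz_t^\top$ over the warm-up, and let $\lambda_0:=\sup_{c\ne0}\gamma_n(c)/\|c\|_V^2$. Then $V\succ0$ almost surely, and $\|\log_+\lambda_0\|_{L^2}\le C\log p$.*

*Proof.* Choose coordinates in which $\Gamma_n^{\mathrm w}=I$. Fix a unit vector $c$ and $s\le1/(8n)$. In each pulse, one of the $2n$ variables $c^\top z_t$ has variance at least $1/(2n)$ given the past. Its conditional law is log-concave, so its density is at most the reciprocal of its standard deviation. It therefore lies in $[-s,s]$ with conditional probability at most $2s\sqrt{2n}\le\sqrt s$. Thus $\mathbb P(\|c\|_V\le s)\le s^{R/2}$.

By Lemma 7 and Markov's inequality, $\operatorname{tr}V\le p\Lambda(R)/s^2$ except with probability $s^2$. A net of radius $s^2/(2\sqrt{p\Lambda(R)})$ now shows that $V\succeq\frac{s^2}4I$, except with probability

$$s^2+\big(6\sqrt{p\Lambda(R)}/s^2\big)^ps^{R/2}\le2s^2 .$$

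The last inequality uses the choice of $R$. By Lemma 6(b), $\mathbb P(\lambda_0>12mn/s^2)\le2s^2$. Both claims follow. ∎

### B.6 Conclusion of the Proof

Call a stage *successful* if the conclusion of Lemma 8 holds in all its rounds. Given the past, a stage that ends by time $N$ succeeds with probability at least $7/8$.

In a successful stage, Lemma 9 verifies the hypothesis of Lemma 10, with $\mathcal G$ the convex hull of the matrices $\Gamma_H(u)$. The last round has $V\succeq RS_J/(1536(J+1))\succeq S_J$. Consequently,

$$c^\top V_Nc\ge\gamma_H(c)\qquad\text{for all }c. \tag{11}$$

Let $H^*$ be the largest width of a successful stage completed by time $N$, with $H^*=0$ if there is none. Put $K=2(J+1)R=\kappa/24$. The stage of width $H$ ends by time $2KH$. For $h\ge n$, at least $\log_2(N/(4Kh))$ completed stages therefore have width at least $h$. This gives

$$\mathbb P(H^*<h)\le(4Kh/N)^3. \tag{12}$$

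*Part 1.* If $H^*\ge6T/s$, then (11) and Lemma 6(a),(c) give $\lambda_{N,T}\le6T/H^*\le s$. Apply (12) with $h=6T/s$.

*Part 2.* Let $\bar H=\max(H^*,n)$. By (11) and Lemmas 6 and 7,

$$\lambda_{N,N}\le2\Lambda(\lceil N/\bar H\rceil)\max(1,\lambda_0).$$

By (12), $\mathbb P(N/\bar H>y)\le(4K/y)^3$. Hence $\log\Lambda(\lceil N/\bar H\rceil)$ has $L^2$ norm $O(n\log(nK))=O(n\log p)$. Lemma 11 bounds the remaining factor.

*Part 3.* Let $\bar V=\mathbb EV_N=F_N(\pi^\circ)$, so that $\bar V\preceq\lambda_{N,N}V_N$. Let $S=\sum_{t<N}\varepsilon_{t,l}z_t$ for one coordinate $l$ of the noise. For each integer $k\ge0$, apply (5) with $V_0=e^{-k}\bar V$ at level $x+k$. All these bounds hold together with probability at least $1-2e^{-x}$.

For $k=\lceil\log_+\lambda_{N,N}\rceil$, we have $V_0\preceq V_N$. On the event above, therefore,

$$S^\top V_N^{-1}S\le2\big[(p+2)k+p\log\big(1+\operatorname{tr}(\bar V^{-1}V_N)\big)+2x\big].$$

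The trace has mean $p$, so the logarithm has $L^2$ norm $O(\log p)$. By Part 2, $S^\top V_N^{-1}S$ has $L^2$ norm $O(pn\log p)$. The variable $\beta_N$ is the sum of these quantities over the $r$ coordinates. ∎

## C Proof of Theorem 3

Write $\lambda=\lambda_{N,T}$ and note that $\lambda\le\lambda_{N,N}$. We have $\log(1+\lambda)\le\min(1,\lambda)(1+\log_+\lambda)$. By the Cauchy–Schwarz inequality, the expectation in Proposition 1 is at most

$$\|\min(1,\lambda)\|_{L^2}\,\big\|d(1+\log_+\lambda_{N,N})+\beta_N\big\|_{L^2}.$$

The bounds of Theorem 2 are uniform in $\theta$, so they also hold under the prior. Integrating Part 1 bounds the first factor by $\min(1,\sqrt3\,\kappa T/N)$. Parts 2 and 3 bound the second by $Cdn\log p$. ∎

## D Proof of Proposition 4

*(a), open-loop policies.* Write $\rho=1-1/T$. The input is independent of $\omega$, and $|\xi_t|^2\le2$. Parseval's identity gives $\mathbb E|x_t|^2\le4\sum_k\rho^{2k}\le4T$. Hence $E(\omega):=\sum_{t<N}\mathbb E_\omega|x_t|^2$ has prior mean at most $4NT$.

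We have $\mathrm{KL}(P_\omega\|P_{\omega'})\le\frac12|\omega-\omega'|^2E(\omega)$, with distance measured on the circle. Apply (4) with $\nu$ equal to the prior, and restrict the integral to $|\omega-\omega'|\le(1+E(\omega))^{-1/2}$. By Jensen's inequality,

$$\mathcal I_N\le\tfrac12\mathbb E\log(1+E(\omega))+C\le\tfrac12\log(NT)+C.$$

*(a), the universal policy.* A competitor that knows $\omega$ can play $\xi_t=e^{i(\omega t+\varphi)}$ with a uniform phase $\varphi$. The forced response is $a_te^{i(\omega(t-1)+\varphi)}$, where $a_t=\sum_{k<t}\rho^k$ has increments of at least $1/e$ for $t<T$. For $c=(c_x,c_\xi)\in\mathbb C^2$, this competitor satisfies

$$c^\top F_Tc\ge\tfrac12\sum_{t<T}\big|a_t\bar c_x+e^{i\omega}\bar c_\xi\big|^2\ge\frac{|c_x|^2}{4T}\sum_{s,t<T}(a_s-a_t)^2\ge\frac{T^3|c_x|^2}C.$$

Apply this to the rows of $\hat\theta_T-\theta$. The least-squares estimate of $A$ under $\pi^\circ$ then satisfies $T^3\|\hat A-A\|_F^2\le C\lambda_{T,T}\beta_T$. Let $\hat\omega$ be the angle whose system matrix is nearest to $\hat A$. It follows that $T^3|\hat\omega-\omega|^2\le C\lambda_{T,T}\beta_T$.

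The function $g(\omega)=T^{3/2}/\big(\pi(1+T^3|\hat\omega-\omega|^2)\big)$ is determined by the data and has integral at most one. The variational lower bound on mutual information gives

$$\mathcal I_T(\pi^\circ)\ge\mathbb E\log\big(2\pi g(\omega)\big)\ge\tfrac32\log T-\mathbb E\log(1+C\lambda_{T,T}\beta_T).$$

The last expectation is bounded by Theorem 2, since $p=4$.

*(b)* Put $H=n\lceil T/n\rceil\le2T$, and play $R'=\max(R,9216\,mH)$ white pulses of width $H$. This takes $N=2R'H$ steps. By Lemma 8 with $q=1$, we have $V_N\succeq6mH\,\Gamma_H^{\mathrm w}$ with probability at least $7/8$. Lemma 6 then gives $\lambda_{N,T}\le1$. ∎

## E Proof of Proposition 5

The posterior in (3) is Gaussian. At time $t$, its precision matrix has determinant $PQ-S^2$, where

$$P=1+\sum_{s<t}a_s^2,\qquad Q=1+\sum_{s<t}\xi_s^2,\qquad S=\sum_{s<t}a_s\xi_s=\tfrac12(a_t^2-Q+1).$$

The EIG equals $\frac12\mathbb E\log(PQ-S^2)$. The determinant depends only on the inputs, so an optimal plan maximizes its value at the end of the window.

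Suppose that a plan is made at a position $a\ge k+\sqrt{14kT}$. Let $P_0,Q_0,S_0$ be the values reached by the plan $\xi\equiv-1$. Then $Q_0\le2T$ and $S_0>6kT\ge3kQ_0$.

Any other plan has $\delta:=\sum(\xi_s+1)>0$, where the sum runs over the window. Its positions are positive, are at most $a+k$, and exceed those of the first plan by at most $\delta$. Therefore

$$P\le P_0+2k(a+k)\delta,\qquad Q\le Q_0,\qquad S\ge S_0+(a-k)\delta .$$

Since $a+k\le3(a-k)$, we obtain

$$(PQ-S^2)-(P_0Q_0-S_0^2)\le2\delta\big[k(a+k)Q_0-(a-k)S_0\big]<0.$$

The optimal plan thus moves straight towards the origin, and the same holds for negative positions by symmetry. A plan made closer to the origin moves the state by at most $k$. Hence $|a_t|\le2k+\sqrt{14kT}\le6\sqrt{kT}$ throughout, and

$$\mathcal I_T(\pi)\le\tfrac12\log\big[(1+36kT^2)(1+T)\big]\le\tfrac12\log(74\,kT^3).$$

The constant input $\xi\equiv1$ gives $PQ-S^2\ge T^4/12$, so $\mathcal I_T^*\ge\frac12\log(T^4/12)$. Subtracting the two bounds proves the claim. ∎
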